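\documentclass[12pt]{amsart}
\usepackage{amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\pr}[2]{\langle {#1} , {#2} \rangle}

\begin{document}
\title[The price of a fixed row order]{The price of a fixed row order in the Kaczmarz solver for noisy linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kaczmarz method solves a linear system $Ax=b$ in $n$ unknowns by projecting onto one equation at a time. If each equation carries an error of size at most $\gamma$ and the equations are drawn at random, the iterates reach an error threshold $\sqrt{R}\gamma$, where $R$ is a condition number of $A$. We ask whether the classical cyclic method attains this threshold once its rows are put in the best possible order. It does not. We give one system and one error vector for which every order misses the threshold by a factor proportional to $\sqrt n$. We also prove that, up to logarithms, this is the largest factor that any matrix can force. Finally we determine, again up to logarithms, what two remedies achieve. A relaxation parameter $\omega$ lowers the factor to $\sqrt{1+\omega n}$, and $q\le n$ extra projections per sweep lower it to $\sqrt{n/q}$.
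\end{abstract}
\maketitle

\section{Introduction}

The Kaczmarz method~\cite{K37} is an iterative solver for overdetermined linear systems, known in tomography as the algebraic reconstruction technique. Let $A$ be an $m\times n$ matrix of full column rank with rows $a_1,\dots,a_m\in\R^n$, where $m\ge2$, and let $Ax=b$. In applications one does not see $b$, but only $b+r$ for some unknown error vector $r$. The cyclic method is unchanged when an equation is multiplied by a constant, so we assume throughout that \emph{the rows have unit norm}. One step of the method is then
\begin{equation}\label{step}
x_{k+1}=x_k+\omega\big(b_i+r_i-\pr{a_i}{x_k}\big)a_i ,
\end{equation}
where $0<\omega\le1$ is a relaxation parameter. The classical choice $\omega=1$ makes each step an orthogonal projection. The index $i$ runs again and again through a fixed list, which we call the \emph{sweep}. We require a sweep to contain every row, and we call it an \emph{order} if it contains every row exactly once.

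When the perturbed system is inconsistent the iterates do not converge. They approach a limit cycle~\cite{T71}, and this cycle depends on the order. Censor, Eggermont and Gordon~\cite{CEG83} showed that the cycle shrinks to the least squares solution as $\omega\to0$. More recently, Hansen and Hochstenbach~\cite{HH26} studied how white noise propagates to the iterates. It is also well known that a careful choice of the order can improve the method a great deal in practice~\cite{HM93}.

\subsection{Randomized Kaczmarz and the error threshold}
Strohmer and Vershynin~\cite{SV09} proved exponential convergence for the version in which the row is drawn afresh at each step. For unit rows the draw is uniform. Needell~\cite{N10} extended their analysis to noisy systems, and showed that for $\omega=1$ and any error vector,
\begin{equation}\label{threshold}
\limsup_{k\to\infty}\E\|x_k-x\|\le\sqrt R\,\gamma,
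\qquad R=m\|A^\dagger\|^2,\quad \gamma=\max_i|r_i| .
\end{equation}
Here $\|\cdot\|$ is the Euclidean or spectral norm and $A^\dagger=(A^TA)^{-1}A^T$. One always has $R\ge n$. The identity matrix with $r=(1,\dots,1)$ gives equality in~\eqref{threshold}. Zouzias and Freris~\cite{ZF13} later replaced $\gamma$ by the root mean square of the errors. Errors in the matrix have been treated as well, see~\cite{BBDLM25}.

As far as \emph{speed} is concerned, fixed orders have been compared with random selection in some detail. Oswald and Zhou~\cite{OZ17} bound the rate of the cyclic method through the triangular part of $AA^T$, and improve the bound by reordering the rows. Yu and Diakonikolas~\cite{YD26} give tight bounds of this kind. Sun and Ye~\cite{SY21} show that cyclic selection can be slower than random selection by a factor of order $n^2$. These results concern consistent systems, on which every order reaches the solution in the end. There are also lower bounds for gradient methods with a single shuffle~\cite{SS20} or with arbitrary permutations~\cite{CLY23}. They measure the progress toward a minimizer after a given number of passes.

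With noise there is a second question, which running the method for longer does not remove. \emph{Does every matrix have an order in which the cyclic method attains the threshold~\eqref{threshold}, up to a constant?} If so, randomization would only be a convenient way to avoid bad orders. We have not seen this question raised before. In this paper we show that the answer is no, even if the order is chosen with full knowledge of the noise. The best order can lose a factor proportional to $\sqrt n$, and up to logarithms it never loses more. We also find how this factor decreases under relaxation, and when some equations may be used more than once per sweep.

\section{Main Results}

We begin with an example in which the order is to blame. Let $m\ge3$ and $a_j=(\cos\frac{2\pi j}m,\sin\frac{2\pi j}m)$, and take $x=0$ and $r=(1,\dots,1)$. The noisy equations describe the sides of a regular polygon, and $\sqrt R\gamma=\sqrt2$. Let $a_j^\perp$ be $a_j$ turned counterclockwise by a right angle. Projecting the point $a_j-\cot(\pi/m)a_j^\perp$ onto the next line gives the point of the same form with index $j+1$. So in the natural order the limiting error is $1/\sin(\pi/m)\ge m/\pi$. (Without noise, this is a familiar example of slow convergence~\cite{OZ17,SY21}.) Theorem~\ref{thm:relax} below shows that shuffling these rows removes all but a logarithmic part of the loss. Our first result gives a system that no reordering can repair.

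\begin{theorem}[No order attains the threshold]\label{thm:main}
For every even $n\ge4$ there are an $(n+1)\times n$ matrix $A$ with $R\le2n+2$ and an error vector $r$ with $\gamma=1$ which have the following property. For every order and every $x_0$, the cyclic method with $\omega=1$ satisfies
$$
\liminf_{k\to\infty}\|x_k-x\|\ \ge\ \frac n{40}\ \ge\ \frac{\sqrt n}{64}\cdot\sqrt R\,\gamma .
$$
\end{theorem}

The next theorem measures the effect of relaxation. Its case $\omega=1$ shows that the factor $\sqrt n$ is the right one. From now on $c$ and $C$ denote positive absolute constants.

\begin{theorem}[Relaxation]\label{thm:relax}\
\begin{enumerate}
\item[(a)] For every $n\ge2$ and $0<\omega\le1$ there is a matrix with $n$ columns and at most $2n$ rows such that, for every order, some $r\ne0$ gives
$$
\limsup_{k\to\infty}\|x_k-x\|\ge c\sqrt{1+\omega n}\cdot\sqrt R\,\gamma .
$$
\item[(b)] For every matrix $A$, a uniformly random order has the following property with probability at least $1-1/m$. For all $0<\omega\le1$, all $r$ and all $x_0$,
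$$
\limsup_{k\to\infty}\|x_k-x\|\le C\big(\log^3m+\sqrt{\omega n}\,\log^{3/2}m\big)\cdot\sqrt R\,\gamma .
$$
\end{enumerate}
\end{theorem}

Thus relaxation restores the threshold for all matrices only when $\omega$ is about $1/n$. This is expensive, since even the identity matrix then needs about $n$ sweeps to halve the initial error. A different remedy is to keep the full projections and to lengthen the sweep.

\begin{theorem}[Repeated equations]\label{thm:repeat}
Let $\omega=1$, $n\ge2$ and $1\le q\le n$.
\begin{enumerate}
\item[(a)] There are a matrix with $n$ columns and $m\le2n$ rows, and a vector $r\ne0$, such that every sweep of length at most $m+q$ gives
$$
\liminf_{k\to\infty}\|x_k-x\|\ge c\sqrt{n/q}\cdot\sqrt R\,\gamma .
$$
\item[(b)] Every matrix $A$ has a sweep of length $m+q$ such that for all $r$ and all $x_0$,
$$
\limsup_{k\to\infty}\|x_k-x\|\le C\sqrt{n/q}\,\log^3m\cdot\sqrt R\,\gamma .
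$$
\end{enumerate}
\end{theorem}

\begin{remark}
In both upper bounds the error vector may be chosen after the sweep is known. The upper and lower bounds differ by powers of $\log m$. We do not know whether a more careful choice of the sweep removes them in general.
\end{remark}

Before proving the theorems we describe the limit cycle. The following facts are standard (see e.g.~\cite{T71,HH26}).

\begin{lemma}\label{lem:cycle}
Suppose the rows are used in the order $a_1,\dots,a_m$. There are vectors $z_0,\dots,z_m=z_0$, independent of $x_0$, such that $x_{km+j}-x\to z_j$ as $k\to\infty$. Put $d_j=\pr{a_j}{z_{j-1}}$ and $s=r-d$, and let $L$ be the strictly lower triangular part of $AA^T$. Then
\begin{gather}
z_j=z_{j-1}+\omega s_ja_j,\qquad A^Ts=0,\qquad Az_0=r-(I+\omega L)s,\label{cycle}\\
\|z_j\|^2\le\|z_{j-1}\|^2+\omega(r_j^2-d_j^2).\label{energy}
\end{gather}
\end{lemma}

\begin{proof}
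A sweep is an affine map whose linear part is the product of the matrices $I-\omega a_ja_j^T$. This product preserves the norm of a vector only if the vector is orthogonal to every row, so it is a strict contraction. This gives the limit cycle, and the first identity is~\eqref{step}. Summing that identity gives $A^Ts=0$ and $d=Az_0+\omega Ls$. Finally,
$\|z_j\|^2=\|z_{j-1}\|^2-d_j^2+((1-\omega)d_j+\omega r_j)^2$,
and~\eqref{energy} follows by convexity.
\end{proof}

\begin{remark}
Summing~\eqref{energy} gives $\|d\|\le\|r\|$, and so $\|s\|\le2\|r\|$. Hence every order satisfies $\|z_0\|\le(1+2\omega\|L\|)\sqrt R\gamma$. Since $\|L\|\le m$, the polygon is the worst case up to a constant. This estimate is what the approach through $\|L\|$ in~\cite{OZ17,YD26} gives for noise. It cannot prove Theorem~\ref{thm:relax}(b), because the matrix of Theorem~\ref{thm:main} has $\|L\|\ge cn$ in every order.
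\end{remark}

We now construct the matrices for the lower bounds. Fix integers $h,M\ge1$ and $N\ge2$, and split $\R^{hM+N}$ into $h$ coordinate blocks of size $M$ and one of size $N$. The matrix $A(h,M,N)$ has three kinds of rows.
\begin{itemize}
\item The \emph{coordinate rows} are the standard basis vectors of the first $h$ blocks. Let $v_j$ be the normalized sum of those in block $j$.
\item The \emph{correlated rows} are unit vectors $w_1,\dots,w_N$ in the last block, with pairwise inner products $1/2$. Let $u$ be their normalized sum.
\item The \emph{links} are the $h$ vectors $(v_j+u)/\sqrt2$.
\end{itemize}
The Gram matrix of the $w_i$ is $(I+J)/2$, where $J$ is the matrix of ones. Therefore $A^TA\succeq I/2$ and $R\le2m$. Also $\sum_iw_i=\sqrt{N(N+1)/2}\,u$. The kernel of $A^T$ has dimension $h$. It has a basis $\rho_1,\dots,\rho_h$, where the nonzero entries of $\rho_j$ are
\begin{gather*}
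1\ \text{ on the coordinate rows of block $j$},\qquad -\sqrt{2M}\ \text{ on link $j$},\\
\sqrt{2M/(N(N+1))}\ \text{ on every correlated row}.
\end{gather*}

The idea is easiest to see for $h=\omega=1$. The link collects the unit errors of $M$ equations into one step of length about $\sqrt M$. Because $A^Ts=0$, the correlated rows have to undo that step in $N$ equal parts, whatever their order. Each of them must also be satisfied at the moment it is used. This forces a large error in the directions that distinguish the $w_i$ from one another.

\begin{lemma}\label{lem:lower}
Let $A=A(h,M,N)$ and suppose $(h-1)\big(8\omega+\frac2{N+1}\big)\le\frac12$. For signs $\varepsilon_1,\dots,\varepsilon_h$, let $r$ equal $\varepsilon_j$ on the coordinate rows of block $j$ and $0$ on the other rows. For every order there is a choice of signs such that
$$
\|z_0\|\ge\frac{\omega h\sqrt{MN}}{48\pi}.
$$
If $h=\omega=1$ and $\varepsilon_1=1$, then $\|z_0\|\ge\sqrt{MN}/(6\pi)$ for every order.
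\end{lemma}

\begin{proof}
By~\eqref{cycle} we can write $s=\sum_j\tau_j\rho_j$. Taking the inner product of the last identity in~\eqref{cycle} with $\rho_j/M$ gives
$$
\varepsilon_j=\sum_{l}B_{jl}\tau_l,\qquad B_{jl}=\frac1M\rho_j^T(I+\omega L)\rho_l .
$$
Since $L+L^T=AA^T-I$, we have $\rho_j^TL\rho_j=-\|\rho_j\|^2/2$. Thus
\begin{equation}\label{diag}
B_{jj}=\Big(1-\frac\omega2\Big)\Big(3+\frac2{N+1}\Big)\in\Big[\frac32,4\Big].
\end{equation}
For $j\ne l$ we have $\pr{\rho_j}{\rho_l}=2M/(N+1)$, and only links and correlated rows contribute to $\rho_j^TL\rho_l$. On those rows the absolute values of the entries of each $\rho_j$ sum to at most $2\sqrt{2M}$. Hence $|B_{jl}|\le\frac2{N+1}+8\omega$, and so $\sum_{l\ne j}|B_{jl}|\le\frac12$. The equation for the largest $|\tau_j|$ now shows that $\max_j|\tau_j|\le1$. Each equation then gives
\begin{equation}\label{signs}
\varepsilon_j\tau_j\ge1/8 .
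\end{equation}

Number the correlated rows as they appear in the order, and let $n_j$ of them come before link $j$. Put $\alpha=\sqrt{M(N+1)/(2N)}$. Using $\pr{u}{w_i}=\sqrt{(N+1)/(2N)}$, we find that the entry of $L\rho_j$ at the row $w_i$ is $\alpha\big(\frac{i-1}{N+1}-\mathbf 1_{\{i>n_j\}}\big)$. On the correlated rows $r$ vanishes and $s$ has a constant value $\sigma$. So by~\eqref{cycle},
\begin{equation}\label{saw}
\pr{w_i}{z_0}=-\sigma-\omega\alpha\sum_j\tau_j\Big(\frac{i-1}{N+1}-\mathbf 1_{\{i>n_j\}}\Big).
\end{equation}
Let $\zeta=\exp(2\pi\sqrt{-1}/N)$. We multiply~\eqref{saw} by $\zeta^{i-1}$ and sum over $i$. Since $\sum_i(i-1)\zeta^{i-1}=N/(\zeta-1)$ and $\sum_{i>n_j}\zeta^{i-1}=(1-\zeta^{n_j})/(\zeta-1)$, we obtain
$$
\sum_i\zeta^{i-1}\pr{w_i}{z_0}=-\frac{\omega\alpha}{\zeta-1}\sum_j\tau_j\mu_j,
\qquad \mu_j=\zeta^{n_j}-\frac1{N+1}.
$$
The vector $\sum_i\zeta^{i-1}w_i$ has norm $\sqrt{N/2}$, while $\alpha\ge\sqrt{M/2}$ and $|\zeta-1|\le2\pi/N$. Therefore
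$$
\|z_0\|\ge\frac{\omega\sqrt{MN}}{2\pi}\Big|\sum_j\tau_j\mu_j\Big| .
$$
The numbers $\mu_j$ depend only on the order, and $|\mu_j|\ge2/3$. So either their real parts or their imaginary parts have absolute values summing to at least $h/3$. Let $\varepsilon_j$ be the signs of those parts. By~\eqref{signs} we get $|\sum_j\tau_j\mu_j|\ge h/24$, which is the first claim. In the case $h=\omega=\varepsilon_1=1$ we have $\tau_1=1/B_{11}\ge1/2$, which gives the second.
\end{proof}

In the next proof we may enlarge a system to exactly $n$ columns by a direct sum with a noiseless identity matrix. This preserves the limiting error and the bound $R\le 2m$.

\begin{proof}[Proof of Theorems~\ref{thm:main}, \ref{thm:relax}(a) and~\ref{thm:repeat}(a)]
For Theorem~\ref{thm:main} take $A(1,n/2,n/2)$ and $\varepsilon_1=1$. Lemma~\ref{lem:lower} gives $\|z_0\|\ge n/(12\pi)\ge n/40$. A cyclic shift of an order is again an order, so the same bound holds for every $z_j$. The second inequality follows from $R\le2n+2\le5n/2$.

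In Theorem~\ref{thm:relax}(a), the identity matrix with $r=(1,\dots,1)$ settles the case $\omega n\le4$. Otherwise take
$$
N=\lfloor n/2\rfloor,\qquad h=\lceil1/(18\omega)\rceil,\qquad M=\lfloor N/h\rfloor .
$$
Then $2/(N+1)\le\omega$, so Lemma~\ref{lem:lower} applies. Also $h\le1/\omega\le N$, so $M\ge\omega N/2$. The lemma gives $\|z_0\|\ge cn\sqrt\omega$. The claim follows because $m=n+h\le2n$, $R\le4n$ and $\gamma=1$.

In Theorem~\ref{thm:repeat}(a), the identity matrix settles the case $n<8q$. Otherwise let $N=\lfloor n/(4q)\rfloor\ge2$, and take the direct sum of $2q$ copies of the system of Theorem~\ref{thm:main} with $2N$ columns. The copies evolve independently, and at least $q$ of them have no row repeated in the sweep. The limiting error is thus at least $\sqrt q\,N/20\ge cn/\sqrt q$. Again $m=n+2q\le2n$, $R\le4n$ and $\gamma=1$.
\end{proof}

\begin{remark}
For $m=n+1$ and $\omega=1$ the factor $\sqrt n$ is sharp with no logarithm. In this case $s$ is a multiple of a fixed unit vector $\rho\in\ker A^T$, so $\|Az_0\|\le(1+2\|L\rho\|)\|r\|$. Order the rows by independent uniform times $t_i\in[0,1]$. Given $t_i$, the entry of $L\rho$ at row $i$ has mean $-t_i\rho_i$ and variance at most $1/4$. So some order has $\|L\rho\|^2\le\frac13+\frac m4$, and hence $\|z_0\|\le C\sqrt{nR}\,\gamma$. By~\eqref{energy}, $\|z_j\|^2\le\|z_0\|^2+m\gamma^2$ for all $j$.
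\end{remark}

For general $m$ the direction of $s$ depends on the order and on the noise, and this averaging is no longer available. We will instead prove an inequality for all closed paths at once. We view a path as a function on $[0,1]$ which the rows sample at random times. Its mean value is removed by the projection $Q$ onto $\ker A^T$. How well the remaining data detect its oscillation is governed by the matrix $H$, where
$$
Q=I-AA^\dagger,\qquad G=A^TA,\qquad H=\sum_iQ_{ii}\,a_ia_i^T .
$$
The numbers $1-Q_{ii}=a_i^TG^{-1}a_i$ are the leverage scores of $A$, and they sum to $n$. So $G-H$ is positive semidefinite with trace $n$, and
\begin{equation}\label{GH}
G\preceq H+nI .
\end{equation}
This is the source of the factor $\sqrt n$ in the upper bound.

We will use the matrix Bernstein inequality~\cite[Theorem 1.6]{Tr12}. Let $Z_i$ be independent $D_1\times D_2$ random matrices of mean zero with $\|Z_i\|\le\beta$. Let $v$ bound the norms of both $\sum\E Z_iZ_i^T$ and $\sum\E Z_i^TZ_i$. Then the probability that $\|\sum Z_i\|\ge t$ is at most $(D_1+D_2)\exp(-t^2/(2v+2\beta t/3))$. Writing $|Z|_p=(\E\|Z\|^p)^{1/p}$ and integrating, we get
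\begin{equation}\label{bernstein}
\Big|\sum Z_i\Big|_p\le C(\sqrt{vp}+\beta p)\qquad\text{for }p\ge\max\{1,\log(D_1+D_2)\}.
\end{equation}
The next lemma combines this with the usual decoupling argument (see~\cite[Section 6.1]{V18}).

\begin{lemma}\label{lem:chaos}
Let $P$ be an $m\times m$ orthogonal projection, and let $\xi_1,\dots,\xi_m$ be independent random vectors in $\R^D$ with $\Sigma=\sum_iP_{ii}\E\xi_i\xi_i^T\preceq I$. Assume that $P=I$ or that all $\xi_i$ have mean zero. Let $p\ge\log(2D+m)$, and suppose $\|\xi_i\|^2\le\delta=c_0/p^2$ for a small enough absolute constant $c_0$. Then with probability at least $1-e^{-p}$,
$$
\Big\|\sum_{i,j}P_{ij}\xi_i\xi_j^T-\Sigma\Big\|\le\frac12 .
$$
\end{lemma}

\begin{proof}
By Markov's inequality it is enough to bound $|\cdot|_p$ of this difference by $Cp\sqrt\delta$. For the diagonal part $\sum_iP_{ii}\xi_i\xi_i^T-\Sigma$ this is~\eqref{bernstein} with $v=\beta=\delta$. That settles the case $P=I$, so assume the $\xi_i$ have mean zero.

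Let $(\xi_j')$ be an independent copy of $(\xi_j)$, and put $\eta_i=\sum_jP_{ij}\xi_j'$. The off-diagonal part is $4$ times the average, over all sets $T\subset\{1,\dots,m\}$, of $\sum_{i\in T,j\notin T}P_{ij}\xi_i\xi_j^T$. Replacing $\xi_j$ by $\xi_j'$ for $j\notin T$ does not change the law of this sum, and turns it into a conditional expectation of $\sum_i\xi_i\eta_i^T$. By Jensen's inequality it remains to bound $|\sum_i\xi_i\eta_i^T|_p$.

Since $\sum_jP_{ij}^2=P_{ii}$, we have $\E\|\eta_i\|\le\sqrt{\delta P_{ii}}$. Changing $\xi_j'$ changes $\|\eta_i\|$ by at most $2|P_{ij}|\sqrt\delta$. By the bounded differences inequality~\cite{M89}, $\|\eta_i\|$ exceeds $(1+t)\sqrt{\delta P_{ii}}$ with probability at most $e^{-t^2/2}$. Let $\kappa$ be the smallest number with $\|\eta_i\|\le\kappa\sqrt{P_{ii}}$ for all $i$. As $m^{1/p}\le e$, we get $|\kappa|_p\le C\sqrt{\delta p}$.

Next let $\Xi$ be the matrix with rows $\eta_i^T$. It equals $\sum_jP_j\xi_j'^T$, where $P_j$ is the $j$th column of $P$. Here~\eqref{bernstein} applies with $v=1$ and $\beta=\sqrt\delta$, and gives $|\Xi|_p\le C\sqrt p$.

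Finally, condition on $(\xi_j')$ and apply~\eqref{bernstein} to $Z_i=\xi_i\eta_i^T$. We may take $\beta=\sqrt\delta\kappa$ and $v=\max\{\kappa^2,\delta\|\Xi\|^2\}$. Averaging over $(\xi_j')$, we conclude that
$$
\Big|\sum_i\xi_i\eta_i^T\Big|_p\le C\big(\sqrt p\,|\kappa|_p+\sqrt{p\delta}\,|\Xi|_p+p\sqrt\delta\,|\kappa|_p\big)\le Cp\sqrt\delta .
$$
\end{proof}

Now give each row an independent uniform time $t_i\in[0,1]$. Sorting the times produces a uniformly random order. For a function $F:[0,1]\to\R^n$, let $\cS F\in\R^m$ have the entries $\pr{a_i}{F(t_i)}$. Put $K=m^6$. To vectors $f_1,\dots,f_K\in\R^n$ we associate a cosine polynomial and its conjugate,
$$
F_{\cos}(t)=\sqrt2\sum_{l=1}^Kf_l\cos(\pi lt),\qquad
F_{\sin}(t)=\sqrt2\sum_{l=1}^Kf_l\sin(\pi lt),
$$
and, for a positive semidefinite matrix $B$, the quantities
$$
X=\sum_{l=1}^Kl\,\|f_l\|^2,\qquad Y_B=\sum_{l=1}^Kf_l^TBf_l .
$$
Matrix concentration is a standard way to compare a polynomial with its random samples (see e.g.~\cite{CDL13}). We have far fewer samples than coefficients, and we pay for this with a multiple of $X$.

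\begin{lemma}\label{lem:sampling}
Let $\theta=C_0\log^3m\ge1$ for a large enough absolute constant $C_0$. With probability at least $1-1/m$, the points $0,t_1,\dots,t_m,1$ are at least $m^{-5}$ apart, and for all $f_1,\dots,f_K$ and $F\in\{F_{\cos},F_{\sin}\}$,
\begin{gather}
\|\cS F\|^2\le2(Y_G+\theta X),\qquad
\sum_i\|F(t_i)\|^2\le2R(Y_G+\theta X),\label{up}\\
\|Q\cS F_{\sin}\|^2\le2(Y_H+\theta X),\label{upQ}\\
Y_H\le2\|Q\cS F_{\cos}\|^2+\theta X.\label{lowQ}
\end{gather}
\end{lemma}

\begin{proof}
Let $\phi_1,\dots,\phi_K$ be functions bounded by $2\sqrt2$ that satisfy $\int_0^1(\sum\alpha_l\phi_l)^2\le\sum\alpha_l^2$ for all scalars $\alpha_l$. Let $(P,B)$ be $(I,G)$ or $(Q,H)$. In the second case assume the $\phi_l$ have mean zero. Define vectors in $\R^{nK}$ by
$$
\xi_i=\big(\phi_l(t_i)(B+\theta lI)^{-1/2}a_i\big)_{l\le K},\qquad
\psi=\big((B+\theta lI)^{1/2}f_l\big)_{l\le K}.
$$
For $F=\sum\phi_lf_l$ we have $\pr{\xi_i}{\psi}=(\cS F)_i$ and $\|\psi\|^2=Y_B+\theta X$. In the notation of Lemma~\ref{lem:chaos} we have $\psi^T\Sigma\psi\le Y_B$, with equality if the $\phi_l$ are orthonormal. In particular $\Sigma\preceq I$. Moreover $\|\xi_i\|^2\le8(1+\log K)/\theta$. So Lemma~\ref{lem:chaos} applies with $p=10\log m$. With probability at least $1-m^{-10}$ it gives, for all $f_1,\dots,f_K$,
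$$
\big|\,\|P\cS F\|^2-\psi^T\Sigma\psi\,\big|\le\tfrac12(Y_B+\theta X).
$$

We use this six times. With $P=I$, the cosines and the sines give the first bound in~\eqref{up}. The same two bounds for the $m\times1$ matrix of ones, applied to each coordinate of $F$, give $\sum_i\|F(t_i)\|^2\le2(mY_I+\theta X)$. Since $mI\preceq RG$ and $R\ge1$, this implies the second bound in~\eqref{up}. With $P=Q$, the cosines give~\eqref{lowQ}. The sines with their means subtracted give~\eqref{upQ}, because $QA=0$ and so $Q\cS$ annihilates constant functions.

The separation fails with probability at most $(m^2+m)m^{-5}$. Adding $6m^{-10}$ to this gives at most $1/m$.
\end{proof}

The following lemma is the main step. It says that a closed path cannot lie far from the origin if it moves essentially along the rows, takes short steps, and nearly satisfies each homogeneous equation at the moment that equation is used.

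\begin{lemma}\label{lem:closed}
Assume the conclusions of Lemma~\ref{lem:sampling}, and number the rows so that $t_1<\dots<t_m$. Let $0<\omega\le1$ and $\nu\ge1$ satisfy
\begin{equation}\label{nu}
G\preceq\nu\big(H+\omega^{-1}\theta I\big),
\end{equation}
and put $\Lambda=2500\,\theta^2\nu R$. Let $y_0,\dots,y_m=y_0$ be vectors with $y_j-y_{j-1}=\omega(\sigma_ja_j+g_j)$, where $\sigma_j\in\R$ and $g_j\in\R^n$. Then
$$
\sum_{j=1}^m\|y_{j-1}\|^2\le\Lambda\sum_{j=1}^m\Big(\sigma_j^2+\pr{a_j}{y_{j-1}}^2+\Lambda\|g_j\|^2\Big).
$$
\end{lemma}

\begin{proof}
Write $\Delta_j=y_j-y_{j-1}$ and $\|g\|^2=\sum\|g_j\|^2$, and put
$$
\cE^2=\|\sigma\|^2+\sum_j\pr{a_j}{y_{j-1}}^2+\nu R\|g\|^2 .
$$
Note that $\sum\|\Delta_j\|^2\le2\cE^2$. The step function $y_0+\sum_j\Delta_j\mathbf 1_{\{t>t_j\}}$ on $[0,1]$ has the cosine series $f_0+\sqrt2\sum_{l\ge1}f_l\cos(\pi lt)$, where
\begin{equation}\label{coef}
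f_l=-\frac{\sqrt2}{\pi l}\sum_j\Delta_j\sin(\pi lt_j)\qquad(l\ge1).
\end{equation}
We apply Lemma~\ref{lem:sampling} to $f_1,\dots,f_K$, and set
$$
Z_G=Y_G+\theta X,\qquad Z_H=Y_H+\omega^{-1}\theta X .
$$
Since $Y_I\le X$, the assumption~\eqref{nu} gives $Z_G\le2\nu Z_H$.

First we check that truncating the series does no harm. At $t_i$ the series converges to $y_{i-1}+\Delta_i/2$, and its terms with $l>K$ sum to
$$
-\sum_j\Delta_j\sum_{l>K}\frac{\sin(\pi l(t_j+t_i))+\sin(\pi l(t_j-t_i))}{\pi l}.
$$
Summation by parts gives $|\sum_{l>K}\sin(l\alpha)/l|\le1/(K|\sin(\alpha/2)|)$. For $\alpha=\pi(t_j\pm t_i)$, the separation of the times shows that either $\alpha=0$ or $|\sin(\alpha/2)|\ge m^{-5}$. So each inner sum is at most $1/m$ in absolute value. It follows that
\begin{equation}\label{trunc}
\Big(\sum_i\|f_0+F_{\cos}(t_i)-y_{i-1}\|^2\Big)^{1/2}\le\frac32\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}\le3\cE .
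\end{equation}
Taking inner products with the rows, we get
\begin{equation}\label{resid}
\|Af_0+\cS F_{\cos}\|\le4\cE .
\end{equation}
As $QA=0$, this implies $\|Q\cS F_{\cos}\|\le4\cE$. Then~\eqref{lowQ} yields
\begin{equation}\label{first}
Z_H\le32\cE^2+2\omega^{-1}\theta X .
\end{equation}

Next we bound $X$ by pairing the steps with the conjugate polynomial. By~\eqref{coef}, $\pi X=-\sum_j\pr{\Delta_j}{F_{\sin}(t_j)}$, and therefore
$$
-\frac{\pi X}\omega=\pr{\sigma}{Q\cS F_{\sin}}+\pr{(I-Q)\sigma}{\cS F_{\sin}}+\sum_j\pr{g_j}{F_{\sin}(t_j)} .
$$
The path is closed, so $A^T\sigma=-\sum_jg_j$. Hence
$\|(I-Q)\sigma\|\le\|A^\dagger\|\sqrt m\,\|g\|=\sqrt R\,\|g\|$.
Now~\eqref{upQ} and~\eqref{up} give
$$
\frac{\pi X}\omega\le\|\sigma\|\sqrt{2Z_H}+2\|g\|\sqrt{2RZ_G}
\le\big(\sqrt2\|\sigma\|+4\sqrt{\nu R}\,\|g\|\big)\sqrt{Z_H}.
$$
The factor in parentheses is at most $\sqrt{18}\,\cE$, so $X/\omega\le2\cE\sqrt{Z_H}$. Substituting this in~\eqref{first} gives $Z_H\le32\cE^2+4\theta\cE\sqrt{Z_H}$. Thus $\sqrt{Z_H}\le10\theta\cE$ and $\sqrt{Z_G}\le10\sqrt{2\nu}\,\theta\cE$.

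It remains to bound the mean $f_0$. By~\eqref{resid} and~\eqref{up},
$$
\sqrt m\,\|f_0\|\le\sqrt R\,\|Af_0\|\le\sqrt R\,\big(4\cE+\sqrt{2Z_G}\big).
$$
Combining this with~\eqref{trunc} and the second bound in~\eqref{up}, we obtain
$$
\Big(\sum_j\|y_{j-1}\|^2\Big)^{1/2}\le\sqrt R\,\big(7\cE+3\sqrt{Z_G}\big)\le50\,\theta\sqrt{\nu R}\,\cE .
$$
The lemma follows because $\nu R\le\Lambda$.
\end{proof}

Applied to the limit cycle with $g_j=0$, the lemma bounds the mean square error over a sweep. The vectors $g_j$ allow us to insert weights, and so to bound each point of the cycle.

\begin{lemma}\label{lem:point}
Under the assumptions of Lemma~\ref{lem:closed}, the limit cycle of every error vector $r$ satisfies $\max_j\|z_j\|\le300\,\theta\sqrt\nu\cdot\sqrt R\,\gamma$.
\end{lemma}

\begin{proof}
Read indices modulo $m$ and fix an index $i$. Let $\beta=1/(8\Lambda)$, and define $\lambda_j>0$ by $\lambda_j^2=(1+\omega\beta)^{-\operatorname{dist}(i,j)}$, where the distance is taken around the cycle. Put $y_j=\lambda_jz_j$ and
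$$
W=\sum_j\|y_j\|^2,\qquad U=\sum_j\lambda_j^2d_j^2,\qquad V=\sum_j\lambda_j^2r_j^2 .
$$
By~\eqref{energy} we have $\|y_j\|^2\le(1+\omega\beta)\|y_{j-1}\|^2+\omega\lambda_j^2(r_j^2-d_j^2)$. Summing over the cycle gives $U\le\beta W+V$.

The path $(y_j)$ has the form required in Lemma~\ref{lem:closed}, with $\sigma_j=\lambda_j(r_j-d_j)$ and $\omega g_j=(\lambda_j/\lambda_{j-1}-1)y_{j-1}$. Here $\|g_j\|\le\beta\|y_{j-1}\|$ and $\pr{a_j}{y_{j-1}}^2\le2\lambda_j^2d_j^2$. Hence
$$
W\le\Lambda(4U+2V)+\Lambda^2\beta^2W\le\Big(\frac12+\frac1{64}\Big)W+6\Lambda V,
$$
and so $W\le13\Lambda V$. Setting $\Omega=\sum_{0\le l\le m/2}(1+\omega\beta)^{-l}$, we have $V\le2\Omega\gamma^2$, and thus $W\le26\Lambda\Omega\gamma^2$.

By~\eqref{energy} again, $\|z_i\|^2\le\|z_{i-l}\|^2+\omega l\gamma^2$. We average this over $0\le l\le m/2$ with the weights $(1+\omega\beta)^{-l}/\Omega$. The average of $l$ is at most $1/(\omega\beta)$, the mean of the untruncated geometric distribution. We conclude that
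$\|z_i\|^2\le W/\Omega+\gamma^2/\beta\le34\Lambda\gamma^2$.
\end{proof}

The two upper bounds now follow by finding a suitable $\nu$ in~\eqref{nu}.

\begin{proof}[Proof of Theorems~\ref{thm:relax}(b) and~\ref{thm:repeat}(b)]
The event in Lemma~\ref{lem:sampling} does not depend on $\omega$ or on $r$. By~\eqref{GH}, condition~\eqref{nu} holds with $\nu=\max\{1,\omega n/\theta\}$. Lemma~\ref{lem:point} then gives Theorem~\ref{thm:relax}(b).

For Theorem~\ref{thm:repeat}(b) we append $q$ copies of rows to $A$, with the corresponding entries of $b$ and $r$. We mark the quantities of the enlarged matrix with a prime, so that $\theta'=C_0\log^3(m+q)$. Let $\Gamma=G-H$. Draw the $q$ rows independently, choosing row $i$ with probability $(1-Q_{ii})/n$, and let $B$ be the sum of $aa^T$ over the rows $a$ drawn. Then $\E B=\frac qn\Gamma$. Apply Lemma~\ref{lem:chaos} with $P=I$ and $p=10\log(m+q)$ to the $q$ vectors $(\frac qn\Gamma+\theta'I)^{-1/2}a$. It shows that for some outcome $B\succeq\frac12(\frac qn\Gamma-\theta'I)$, that is,
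$$
\Gamma\preceq\frac nq\,(2B+\theta'I).
$$
Fix this outcome. Appending rows does not increase the leverage scores of the old rows, and a row that occurs at least twice has leverage score at most $1/2$. Hence $H'\succeq H+B/2$, and
$$
G'=H+\Gamma+B\preceq H+\Big(1+\frac{2n}q\Big)B+\frac nq\,\theta'I\preceq\frac{6n}q\,(H'+\theta'I).
$$
So the enlarged matrix satisfies~\eqref{nu} with $\omega=1$ and $\nu=6n/q$. Since $q\le n\le m$, we also have $R'\le2R$ and $\theta'\le C\log^3m$. Lemmas~\ref{lem:sampling} and~\ref{lem:point} provide an order of its $m+q$ rows with the required bound. This order is a sweep for $A$.
\end{proof}

\begin{remark}
Since $G\preceq\|A\|^2I$, the same proof allows $n$ to be replaced by $\|A\|^2$ in Theorem~\ref{thm:relax}(b). A polynomial loss in every order therefore needs rows with a large common component, such as the $w_i$ above.
\end{remark}

\section{Numerical Examples}

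The system of Theorem~\ref{thm:main} can be solved in closed form, which shows how large the effect is at moderate sizes. The numbers in this section are values of exact formulas, and no simulation is involved.

Let $N=n/2$, take any order, and let $z_0$ be the point of the limit cycle just after the link is used. By~\eqref{diag}, $s=\tau\rho_1$ with $\tau=2(N+1)/(3N+5)$. By~\eqref{cycle}, the first $N$ coordinates of $z_0$ equal $1-\tau$, and $\pr{w_i}{z_0}=-\tau(i+1)/\sqrt{2(N+1)}$. The inverse of the Gram matrix of the $w_i$ is $2(I-J/(N+1))$, and so
$$
\|z_0\|^2=N(1-\tau)^2+\tau^2N(N+2)\Big(\frac1{12}+\frac1{(N+1)^2}\Big).
$$
This value is the same for all $(n+1)!$ orders, and is asymptotic to $n^2/108$. The error of the least squares solution satisfies $AA^\dagger r=r-\tau\rho_1/2$. The same calculation gives
$$
\|A^\dagger r\|^2=N\Big(1-\frac\tau2\Big)^2+\frac{\tau^2N}{(N+1)^2}.
$$

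Table~\ref{tab} compares these errors with the bound $\sqrt{2n+2}$ that~\eqref{threshold} gives for the randomized method. That bound stays within a factor of about three of the least squares error. The error of the cyclic method is already twice the bound at $n=1000$, and the ratio grows like $\sqrt n$.

\begin{table}[ht]
\centering
\begin{tabular}{r|ccc}
$n$ & least squares & randomized (upper bound) & cyclic, any order\\ \hline
$10^2$ & $4.75$ & $14.2$ & $10.0$\\
$10^3$ & $14.9$ & $44.7$ & $96.6$\\
$10^4$ & $47.1$ & $141$ & $963$\\
$10^5$ & $149$ & $447$ & $9620$
\end{tabular}
\medskip
\caption{Limiting errors for the system of Theorem~\ref{thm:main}, to three significant digits.}\label{tab}
\end{table}

\begin{thebibliography}{99}

\bibitem{BBDLM25} E.~H. Bergou, S.~Boucherouite, A.~Dutta, X.~Li, and A.~Ma. Where have all the Kaczmarz iterates gone? arXiv:2510.08563, 2025.

\bibitem{CEG83} Y.~Censor, P.~P.~B. Eggermont, and D.~Gordon. Strong underrelaxation in Kaczmarz's method for inconsistent systems. \emph{Numer. Math.}, 41:83--92, 1983.

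\bibitem{CLY23} J.~Cha, J.~Lee, and C.~Yun. Tighter lower bounds for shuffling SGD: random permutations and beyond. arXiv:2303.07160, 2023.

\bibitem{CDL13} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.}, 13:819--834, 2013.

\bibitem{HH26} P.~C. Hansen and M.~E. Hochstenbach. On spectral properties and fast initial convergence of the Kaczmarz method. arXiv:2601.07498, 2026.

\bibitem{HM93} G.~T. Herman and L.~B. Meyer. Algebraic reconstruction techniques can be made computationally efficient. \emph{IEEE Trans. Med. Imaging}, 12:600--609, 1993.

\bibitem{K37} S.~Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{M89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge Univ. Press, 1989.

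\bibitem{N10} D.~Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT}, 50:395--403, 2010.

\bibitem{OZ17} P.~Oswald and W.~Zhou. Random reordering in SOR-type methods. \emph{Numer. Math.}, 135:1207--1220, 2017.

\bibitem{SS20} I.~Safran and O.~Shamir. How good is SGD with random shuffling? In \emph{Conference on Learning Theory}, 2020.

\bibitem{SV09} T.~Strohmer and R.~Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15:262--278, 2009.

\bibitem{SY21} R.~Sun and Y.~Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. \emph{Math. Program.}, 185:487--520, 2021.

\bibitem{T71} K.~Tanabe. Projection method for solving a singular system of linear equations and its applications. \emph{Numer. Math.}, 17:203--214, 1971.

\bibitem{Tr12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434, 2012.

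\bibitem{V18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.

\bibitem{YD26} R.~Yu and J.~Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

\bibitem{ZF13} A.~Zouzias and N.~M. Freris. Randomized extended Kaczmarz for solving least squares. \emph{SIAM J. Matrix Anal. Appl.}, 34:773--793, 2013.

\end{thebibliography}

\end{document}
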